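\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\title{A short proof of input-output preservation for\\
bilinear systems with nice selections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Petreczky, Wisniewski and Leth proved that a bilinear system which matches the
Fliess coefficients of an input-output map on a nice selection reproduces the
output of that map for all switching inputs consistent with the selection.
This note proves their theorem in full, in a few lines, from the definition of
an iterated integral. The original proof cuts the input into pieces and applies
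Chen's identity repeatedly. The present one rests on the fact that a nonzero
integral has a nonzero integrand somewhere. The accompanying error bound for
other inputs also receives a short proof.
\end{abstract}

\section{Introduction}

Moment matching replaces a large bilinear system by a smaller one that shares
some of its series coefficients. To use the smaller system, one needs to know
for which inputs it gives the correct output. The main result of
\citet[Theorem~1]{PWL} provides a class of such inputs. The subject of this
note is a simpler proof of that result.

\medskip\noindent\textbf{Problem Formulation}

Let $f$ be an input-output map given by a Fliess series. Its coefficients are
indexed by words in the letters $0,1,\ldots,m$, where $0$ stands for the drift
and the other letters for the input channels. Let $\Sigma$ be a bilinear system
whose coefficients agree with those of $f$ on a set of words $\gamma$, and let
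$\gamma$ contain all words made of zeros. The theorem has two parts:
\begin{itemize}
\item[\textbf{(A)}] $\Sigma$ and $f$ respond identically to every input whose
iterated integrals vanish for all words outside $\gamma$.
\item[\textbf{(B)}] The zero input has this property, and so does every input
that uses one channel at a time in an order consistent with $\gamma$.
\end{itemize}
Part (A) is a termwise comparison of two series, here as in the original paper.
The content of the theorem lies in (B). We prove it by observing that the
iterated integral of a word can be nonzero only if the channels named by its
letters are active at some increasing sequence of times. Grouping these times
by switching interval shows that the word belongs to $\gamma$.

\medskip\noindent\textbf{Prior work}

Moment matching for bilinear systems was studied by \citet{BS} and \citet{BD},
among others. The theorem considered here has a precursor for linear switched
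systems in \citet{BPWL}. The only proof of it that we know is that of
\citet{PWL}. That proof writes the input as a concatenation of single-channel
inputs and expands each iterated integral by the identity of \citet{Chen},
quoted from \citet{WS}. Remark~\ref{rem:compare} compares the two arguments.

Related facts are familiar for path signatures. The signature of a path that
moves along one coordinate axis at a time is described in \citet[Section~2]{LX},
by a product of exponentials, and in \citet[Lemma~3.3]{CGM}, by a combinatorial
formula. The idea that iterated integrals detect the order in which the supports
of their integrands are visited appears, for instance, in \citet{LQ}. We claim no
novelty for this idea or for the classical estimate in Lemma~\ref{lem:fliess}.
The contribution is to show that the pointwise form of the idea proves (B)
without any formula for the value of an iterated integral. None of the results
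just cited is used in our proofs.

\medskip\noindent\textbf{Contents of the paper}

Section~\ref{sec:pre} fixes the notation and derives the Fliess expansion.
Section~\ref{sec:nice} proves the main theorem and then the error bound.
Section~\ref{sec:exact} is a complement: if $\gamma$ is closed under erasing
zeros, the argument for (B) finds all the inputs covered by (A).
Section~\ref{sec:ex} illustrates this.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Put $Q=\{0,1,\ldots,m\}$. For $S\subseteq Q$, let $S^*$ be the set of finite
words with letters in $S$, the empty word $\epsilon$ included. The length of a
word $w$ is written $|w|$, and $\|\cdot\|$ is the Euclidean norm or the matrix
norm it induces. An \emph{input} is a measurable function
$u=(u_1,\ldots,u_m):[0,\infty)\to\mathbb R^m$ that is integrable on compact
intervals. We always set $u_0\equiv1$.

A \emph{bilinear system} $\Sigma$ is given by
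\begin{equation}\label{eq:sys}
\dot x(t)=\sum_{q\in Q}u_q(t)A_qx(t),\qquad x(0)=x_0,\qquad y(t)=Cx(t),
\end{equation}
where $A_q\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{p\times n}$. Its output
along the unique absolutely continuous solution is denoted by
$Y_{\Sigma,x_0}[u](t)$. Matrices are attached to words by $A_\epsilon=I$ and
$A_{wq}=A_qA_w$.

\subsection{Realization of bilinear systems}

The \emph{iterated integrals} of an input $u$ are defined by
\begin{equation}\label{eq:V}
V_\epsilon[u](t)=1,\qquad
V_{wq}[u](t)=\int_0^t u_q(s)\,V_w[u](s)\,ds\qquad(w\in Q^*,\ q\in Q).
\end{equation}
They do not change when $u$ is altered on a null set. A \emph{generating series}
is a map $c:Q^*\to\mathbb R^p$ with $\|c(w)\|\le KM^{|w|}$ for some $K,M>0$ and
all $w$. Its \emph{Fliess operator} is
\[
F_c[u](t)=\sum_{w\in Q^*}c(w)V_w[u](t).
\]
The convergence of this series and the expansion of a bilinear system are
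standard \citep{Isidori,GW}, and \citet{PWL} quote them as background. We include
a proof to keep the note self-contained. Write
\[
\rho(t)=\int_0^t\sum_{q\in Q}|u_q(s)|\,ds .
\]

\begin{Lemma}\label{lem:fliess}
For every input $u$ and all $l\ge0$, $t\ge0$,
\begin{equation}\label{eq:fact}
\sum_{|w|=l}|V_w[u](t)|\le\frac{\rho(t)^l}{l!}.
\end{equation}
Hence every series $F_c[u]$ converges absolutely and uniformly on compact
intervals. Moreover, $Y_{\Sigma,x_0}=F_c$ for $c(w)=CA_wx_0$.
\end{Lemma}

\begin{proof}
The bound holds for $l=0$. If it holds for $l$, then by \eqref{eq:V} the sum for
$l+1$ is at most $\int_0^t\dot\rho\,\rho^l/l!=\rho(t)^{l+1}/(l+1)!$. Convergence
follows by comparison with the series of $Ke^{M\rho(t)}$. In particular,
$z=\sum_wA_wx_0V_w[u]$ converges uniformly on compact intervals. Termwise
integration gives
\[
x_0+\int_0^t\sum_{q\in Q}u_q(s)A_qz(s)\,ds
=x_0+\sum_{w\in Q^*}\sum_{q\in Q}A_{wq}x_0V_{wq}[u](t)=z(t),
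\]
so $z$ is the solution of \eqref{eq:sys}.
\end{proof}

\section{Nice selection for bilinear systems}\label{sec:nice}

The following notions are those of \citet{PWL}. A \emph{nice selection} is a
subset of $Q^*$ that is closed under taking prefixes or closed under taking
suffixes. Neither closure property is needed below, so $\gamma$ will denote an
arbitrary subset of $Q^*$. Throughout, $f=F_{c_f}$ for a generating series $c_f$.

\begin{Definition}[$\gamma$-partial realization]
The system $\Sigma$ is a \emph{$\gamma$-partial realization} of $f$ if
$CA_wx_0=c_f(w)$ for all $w\in\gamma$.
\end{Definition}

For $T\ge0$, let
\[
\mathcal U_{\gamma,T}=\{u \mid V_w[u](t)=0
\text{ for all } w\in Q^*\setminus\gamma \text{ and all } t\in[0,T]\},
\]
and let
\[
L_\gamma=\{q_1\cdots q_k\mid k\ge1,\ q_1,\ldots,q_k\in Q,\
\{0,q_1\}^*\cdots\{0,q_k\}^*\subseteq\gamma\}.
\]
Write $e_1,\ldots,e_m$ for the standard basis of $\mathbb R^m$, and put $e_0=0$.

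\begin{Definition}[Consistent input]
An input $u$ is \emph{consistent with $\gamma$ on $[0,T]$} if there are a word
$q_1\cdots q_k\in L_\gamma$ and times $0=t_0<t_1<\cdots<t_k=T$ such that
$u(s)\in\mathbb Re_{q_i}$ for all $s\in[t_{i-1},t_i)$ and $i=1,\ldots,k$.%
\footnote{The definition in \citet{PWL} prints the intervals as
$[t_i,t_{i+1})$, an index slip. We use the intervals of their proof. They also
prescribe the value $u(T)$. Dropping that condition only enlarges the class of
inputs.}
\end{Definition}

We can now state Theorem~1 of \citet{PWL}.

\begin{Theorem}[Preserving input-output behavior]\label{thm:main}
Let $\gamma\subseteq Q^*$ contain $\{0\}^*$, and let $T\ge0$.
\begin{itemize}
\item[\textup{(A)}] If $\Sigma$ is a $\gamma$-partial realization of $f$, then
$Y_{\Sigma,x_0}[u](t)=f[u](t)$ for all $u\in\mathcal U_{\gamma,T}$ and
$t\in[0,T]$.
\item[\textup{(B)}] The set $\mathcal U_{\gamma,T}$ contains the zero input and
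every input consistent with $\gamma$ on $[0,T]$.
\end{itemize}
\end{Theorem}

Together, the two parts say that a $\gamma$-partial realization is exact on
consistent inputs, whatever their amplitudes and switching times.

\begin{proof}
\textbf{Part (A)} By Lemma~\ref{lem:fliess},
\begin{equation}\label{eq:diff}
Y_{\Sigma,x_0}[u](t)-f[u](t)=\sum_{w\in Q^*}\bigl(CA_wx_0-c_f(w)\bigr)V_w[u](t).
\end{equation}
The first factor of each term vanishes if $w\in\gamma$, and the second if
$w\notin\gamma$.

\smallskip\noindent\textbf{Part (B)} Let $w=a_1\cdots a_l$ and $t\in[0,T]$
satisfy $V_w[u](t)\ne0$. We show that $w\in\gamma$. If the integral in
\eqref{eq:V} is nonzero, then both factors of its integrand are nonzero at some
$s\in(0,t)$. Applying this to the letters of $w$, from last to first, gives times
\begin{equation}\label{eq:spell}
0<s_1<\cdots<s_l<T\qquad\text{with}\qquad u_{a_j}(s_j)\ne0\quad(j=1,\ldots,l).
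\end{equation}
If $u=0$, every $a_j$ is $0$, so $w\in\{0\}^*\subseteq\gamma$. If $u$ is
consistent with $\gamma$, then $a_j\in\{0,q_i\}$ whenever $s_j\in[t_{i-1},t_i)$.
As the $s_j$ increase, $w\in\{0,q_1\}^*\cdots\{0,q_k\}^*\subseteq\gamma$.
\end{proof}

\begin{Remark}[Comparison with the original proof]\label{rem:compare}
The proof of (B) in \citet{PWL} has four steps.
\begin{enumerate}
\item The input is written as a concatenation of $k$ time-shifted inputs.
\item Chen's identity is applied repeatedly. For $t$ in the $j$th interval, it
expands $V_w[u](t)$ as a sum of $j$-fold products, indexed by all factorizations
$w=v_1\cdots v_j$.
\item Each factor is noted to vanish unless $v_i\in\{0,q_i\}^*$.
\item A surviving factorization is padded to length $k$ and compared with
$L_\gamma$.
\end{enumerate}
The third step already requires a vanishing argument on a single interval. The
proof above makes that argument once, on all of $[0,T]$. The times $s_j$ then
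supply the one factorization that is needed. The concatenation, Chen's identity
and the sum over factorizations disappear, and no lemma takes their place: the
proof of (B) uses only the definition \eqref{eq:V}.
\end{Remark}

For inputs outside $\mathcal U_{\gamma,T}$, the same identity \eqref{eq:diff}
bounds the error. Both $c_f$ and $w\mapsto CA_wx_0$ are generating series, so we
may fix $K,M>0$ with $\|CA_wx_0-c_f(w)\|\le KM^{|w|}$ for all $w$.

\begin{Theorem}[Error bound]\label{thm:err}
Let $\Sigma$ be a $\gamma$-partial realization of $f$, and let $\gamma$ contain
all words of length at most $N$. Then, for every input $u$ and every $t\ge0$,
\[
\|Y_{\Sigma,x_0}[u](t)-f[u](t)\|
\le K\sum_{l>N}\frac{(M\rho(t))^l}{l!}
\le K\,\frac{(M\rho(t))^{N+1}}{(N+1)!}\,e^{M\rho(t)} .
\]
\end{Theorem}

\begin{proof}
The terms of \eqref{eq:diff} with $|w|\le N$ vanish. Group the others by length
and apply \eqref{eq:fact}. The second inequality follows from
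$(N+1+j)!\ge(N+1)!\,j!$.
\end{proof}

\begin{Remark}[The original form of the bound]
Theorem~\ref{thm:err} implies Theorem~2 of \citet{PWL}, whose proof counts words
with multinomial coefficients. Suppose that $\|u\|<R$ on $[0,T]$, and put
$\kappa=\max\{1,\min\{R,T\}\}$. For $t\le T$ we have
$\rho(t)\le t+mRt\le\kappa(m+1)^2\max\{R,t\}$. Since
$\sum_{l>N}x^l/l!\le x^Ne^x$ for $x\ge0$, the error is at most
\[
K_\gamma\bigl((m+1)^2\max\{R,t\}\bigr)^N e^{M_\gamma(m+1)^2\max\{R,t\}},
\qquad K_\gamma=K(\kappa M)^N,\quad M_\gamma=\kappa M .
\]
With $N$ maximal, this is their inequality. Their statement chooses the
constants after $R$ and $T$, and some such dependence is unavoidable. Indeed,
let $\gamma=\{0\}^*$, let $f$ be realized by $\dot x=u_1x$, $x(0)=1$, $y=x$, and
let $\Sigma$ be $\dot x=0$, $x(0)=1$, $y=x$. For $u_1\equiv T$ and $R=T+1$ the
error at time $T$ is $e^{T^2}-1$, while the bound with fixed constants is
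$K_\gamma e^{4M_\gamma(T+1)}$.
\end{Remark}

\section{Inputs preserved by a nice selection}\label{sec:exact}

Say that $u$ \emph{spells} the word $a_1\cdots a_l$ on $(0,T)$ if
\eqref{eq:spell} holds for some times $s_j$. The proof of (B) shows that an input
which spells only words of $\gamma$ lies in $\mathcal U_{\gamma,T}$. That
argument ignores cancellation inside the integrals. Under a mild condition on
$\gamma$, nothing is lost by doing so. The proof uses the standard device of
producing polynomial weights from the drift letter.

\begin{Proposition}\label{prop:exact}
Let $T>0$, and suppose that erasing a letter $0$ from a word of $\gamma$ always
leaves a word of $\gamma$. Then $u\in\mathcal U_{\gamma,T}$ if and only if $u$
agrees almost everywhere with an input that spells only words of $\gamma$ on
$(0,T)$.
\end{Proposition}

\begin{proof}
Only necessity remains. Let $u\in\mathcal U_{\gamma,T}$, so that
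$\epsilon\in\gamma$. Redefine each $u_i$ to be zero on the largest open set on
which it vanishes almost everywhere. This alters $u$ on a null set. Now, if $s>0$
and $u_q(s)\ne0$, every neighborhood of $s$ meets $\{u_q\ne0\}$ in a set of
positive measure.

Let $w=a_1\cdots a_l\notin\gamma$. For all $n_1,\ldots,n_l\ge0$, the word
$w'=0^{n_1}a_1\cdots0^{n_l}a_l$ also lies outside $\gamma$. Put $s_0=0$,
$\Delta=\{0<s_1<\cdots<s_l<T\}$ and $g(s)=\prod_ju_{a_j}(s_j)$. Unfolding
\eqref{eq:V} and integrating out the inserted zeros by Fubini's theorem gives
\[
0=V_{w'}[u](T)=\int_\Delta g(s)\prod_{j=1}^l\frac{(s_j-s_{j-1})^{n_j}}{n_j!}\,ds .
\]
These weights span all polynomials in $s_1,\ldots,s_l$. By the Weierstrass
approximation theorem, the integrable function $g$ vanishes almost everywhere on
$\Delta$. If $u$ spelled $w$, small disjoint neighborhoods of the times in
\eqref{eq:spell} would give a subset of $\Delta$ of positive measure on which
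$g\ne0$. Hence $u$ does not spell $w$.
\end{proof}

\section{Example}\label{sec:ex}

Let $m=3$ and $\gamma=\{0,1,2\}^*\{0,3\}^*$. An input spells only words of
$\gamma$ exactly when it spells neither $31$ nor $32$. By
Proposition~\ref{prop:exact}, $\mathcal U_{\gamma,T}$ consists of the inputs for
which there is a $\tau\in[0,T]$ with $u_3=0$ almost everywhere on $(0,\tau)$ and
$u_1=u_2=0$ almost everywhere on $(\tau,T)$. Before time $\tau$, the first two
channels may act together or alternate infinitely often. Such inputs need not be
consistent with $\gamma$, yet the argument for (B) covers them.

The condition on zeros in Proposition~\ref{prop:exact} cannot be dropped. Let
$m=2$, and let $\gamma$ be the nice selection of all words that do not begin with
$12$. Take $u=e_1$ on $[0,1)$, $u=-e_1$ on $[1,2)$, and $u=e_2$ afterwards. Then
$V_1[u]$ vanishes on $[2,\infty)$, so $V_{12}[u]\equiv0$ and
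$u\in\mathcal U_{\gamma,3}$. However, every input that equals $u$ almost
everywhere spells $12$ on $(0,3)$.

\section{Conclusion}

The preservation theorem of \citet{PWL} follows from one pointwise observation:
a word with a nonzero iterated integral can be read off the input in
chronological order. For selections closed under erasing zeros, this observation
determines $\mathcal U_{\gamma,T}$ completely. The error bound for the remaining
inputs is the tail of an exponential series.

\end{document}
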